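# Penalizing a Wall from One Side: Tight Bounds for CMAX with Exact Planning in Reversible Environments

Claude

*Autonomous unpublished manuscript*

**Abstract.** CMAX plans with an inaccurate model and penalizes each transition that it finds to be incorrect. With exact planning, $n$ states and $k$ incorrect transitions, its known guarantee is $n(k+1)$ timesteps. We determine how far this can be improved when every move can be reproduced and undone by at most $\rho$ correct transitions. For unit costs, $1\le\rho\le n$ and $1\le k\le n^2$, the worst case is $\Theta(n\sqrt k+\rho k)$. Our main result concerns a model that is an empty cubic grid and an environment that differs from it only by two-sided walls between cells. In every fixed dimension $q\ge3$, the worst case of CMAX with exact planning is then $\Theta(n^{3/2})$, however ties are broken. In two dimensions it is $O(n\log n)$. In any fixed dimension it falls to $O(n\log^2n)$ if a collision also penalizes the reverse transition.

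## I. Introduction

A robot that plans with an inaccurate model must decide what to conclude from a failed action. CMAX, introduced by Vemula, Oza, Bagnell and Likhachev [1], concludes very little. It raises the cost of the failed state-action pair and replans. If each search runs to completion and an unpenalized path to a goal always exists, the robot arrives within $n(k+1)$ timesteps.

For example, consider a robot whose model is an empty grid, while the real grid has walls between some cells. A collision leaves the robot where it was, and every move can be undone. Charging $n$ steps to each collision seems wasteful here. Indeed, CMAX closely resembles D\* [5], which travels $O(n\log^2n)$ on undirected graphs [8]. The two differ in one detail. D\* removes a blocked edge, whereas CMAX still believes that the wall can be crossed from the other side.

In this work, we show that this detail costs a polynomial factor. The table gives the bounds, all for exact planning and unit costs.

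| Setting | Worst-case timesteps |
|---|---|
| $\rho$-reversible, $1\le\rho\le n$, $1\le k\le n^2$ | $\Theta(n\sqrt k+\rho k)$ |
| Empty grid model with unknown walls, fixed dimension $q\ge3$ | $\Theta(n^{3/2})$ |
| Same, $q=2$ | $O(n\log n)$ |
| Same, any fixed $q$, both directions penalized | $O(n\log^2n)$ |

The lower bounds are the main contribution, and they hold for every way of breaking ties. The upper bounds extend arguments developed for D\* [7, 8].

## II. Preliminaries

We use the setting of [1]. The environment is a deterministic shortest path problem $M=(\mathbb S,\mathbb A,\mathbb G,f,c)$ with $n=|\mathbb S|$. Goals are absorbing and cost-free, all other costs lie in $(0,1]$, and every state can reach a goal. The model has dynamics $\hat f$. The set of *incorrect* pairs is $\mathcal X=\{(s,a):f(s,a)\ne\hat f(s,a)\}$, and $k$ is an upper bound on $|\mathcal X|$.

A *failure* is a timestep at which the robot executes an incorrect pair. CMAX then *penalizes* that pair by setting its cost to $n$. Pairs not yet penalized are *available*. Let $d_t(s)$ be the least cost of a model path from $s$ to a goal that uses only pairs available at timestep $t$. We call a path of this cost *optimal*. Note that $d_t(s)$ is nondecreasing in $t$.

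**Definition 1 (Run).** A *run* is an execution in which, at each timestep $t$ until a goal is reached, the robot takes the first action of an optimal path from its state $s_t$.

Algorithm 2 of [1] produces a run when it has $K=n$ expansions, its initial estimates are consistent, and an available path always exists. This is because the estimates stay consistent under cost increases [4], so each search is a complete A\* search. A simple available path costs less than $n$, so the search avoids penalized pairs. We call this regime *exact planning*.

## III. Problem Setup

**Definition 2 (Reversibility).** For an integer $\rho\ge1$, an instance is *$\rho$-reversible* if the following holds for every non-goal state $s$ and action $a$, with $s'=f(s,a)$. There is a path of at most $\rho$ correct transitions from $s$ to $s'$. Unless $s'$ is a goal, there is also one from $s'$ to $s$.

In such an instance every state has a correct path to a goal. Hence $d_t(s)<n$ always, and the path assumption of [1] holds automatically.

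**Definition 3 (Maze).** A *maze* is a simple undirected graph on $\mathbb S$ with a start and a single goal. Each edge is either *open* or a *wall*, and the open edges connect all states. Each edge gives a unit-cost action, or *arc*, in each direction, except out of the goal. The model predicts that every arc succeeds. In the environment, an arc through a wall leaves the robot in place. Any spare actions are correctly modeled self-loops.

Every maze is 1-reversible. The *empty grid* is the graph on $\{0,\dots,L\}^q$ with all nearest-neighbor edges. Our objective is the worst-case length of a run on reversible instances, and on mazes whose graph is the empty grid.

## IV. Approach

### A. An Improved Guarantee

At a failure, define the *jump* $J_t=d_{t+1}(s_t)-d_t(s_t)$. Runs are long only when there are many failures or large jumps. In a reversible instance, a large jump also raises the cost-to-go of many nearby states, which limits how often it can occur.

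**Theorem 1.** *On a $\rho$-reversible instance, every run reaches a goal at total cost at most*
$$3n+4n\sqrt k+18\rho k.$$

The proof is in Appendix A. With unit costs, this is a bound on timesteps.

### B. Warm Up: Arbitrary Models

**Theorem 2.** *For all integers $n\ge4$, $1\le\rho\le n$ and $1\le k\le n^2$, there is a unit-cost $\rho$-reversible instance, with $n$ states and at most $k$ incorrect pairs, on which every run takes $\Omega(n\sqrt k+\rho k)$ timesteps. The term $n\sqrt k$ is attained by a maze. The number of actions may grow with $k$.*

The proof is in Appendix B. The open part of the maze is a single corridor. It has sites $b_1,\dots,b_m$ at increasing distances from the goal, followed by sites $a_1,\dots,a_m$. Every pair $a_ib_j$ is joined by a wall.

The robot is first led to try all these walls from the $b$ side. This leaves $m^2$ one-way shortcuts $a_i\to b_j$, which cannot usefully be chained together. The robot then sweeps across all the $a_i$ to try the shortcuts to $b_1$, sweeps back to try those to $b_2$, and so on.

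### C. Empty Grid Models

The warm-up uses a contrived model with many actions. Neither feature is needed.

**Theorem 3.** *For every $q\ge3$ there is a $\gamma>0$ such that the following holds for all sufficiently large $L$. Some maze on the empty grid $\{0,\dots,L\}^q$, with $n=(L+1)^q$ states, forces every run to take at least $\gamma n^{3/2}$ timesteps.*

A grid has at most $2qn$ arcs, so Theorem 1 gives a matching upper bound.

The difficulty is that the model now contains no structure. The robot must discover the hard instance through its own collisions, in an order that we do not control. We separate this into two lemmas.

A *layout of side $\mu$* maps the vertices of a graph into $\{0,\dots,\mu-1\}^2$. Adjacent vertices must go to equal or adjacent points, and each point may receive at most 16 vertices.

A *$D$-inflation* of a maze $\Gamma$ is a maze whose states are partitioned into *bags* $[v]$, one for each vertex $v$ of $\Gamma$, with these properties:

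- Each bag has at most $D$ states. The edges inside it are open and connect it.
- Distinct bags $[v]$ and $[v']$ are joined by exactly one edge if $vv'$ is an edge of $\Gamma$, and by none otherwise. That edge is a wall exactly when $vv'$ is.
- The start and the goal lie in the bags of the start and the goal of $\Gamma$.

The first lemma gives a version of the warm-up that survives inflation.

**Lemma 4.** *Let $D\ge1$ and $\mu$ be integers with $m=\lfloor\mu/(20D)^2\rfloor\ge2$. There is a maze $\Gamma$, with at most $\mu^2/(4D)$ states and a layout of side $\mu$, such that every run on every $D$-inflation of $\Gamma$ takes at least $2m^2(m-1)$ timesteps.*

The second shows that an empty grid can simulate any maze with such a layout.

**Lemma 5.** *For every $q\ge3$ there is an integer $D$ such that, for all sufficiently large $L$, some integer $\mu=\Theta(L^{q/2})$ has the following property. Let $\Gamma$ be a maze with at most $\mu^2/(4D)$ states and a layout of side $\mu$. Then there is a maze on the empty grid $\{0,\dots,L\}^q$ in which every run ends with a complete run on a $D$-inflation of $\Gamma$.*

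The idea is to build $\Gamma$ as a closed structure whose only entrance is a long tunnel. The robot starts outside, and takes the tunnel only after ruling out every short way in. From then on, the outside looks so far from the goal that it acts as a known obstacle.

The proofs are in Appendices C and D. Together the lemmas give $\Omega(\mu^3)=\Omega(n^{3/2})$ timesteps, which proves Theorem 3.

### D. When the Lower Bound Disappears

**Proposition 6.** *Consider a maze with $n\ge2$ states.*

*(a) If every $h$-vertex minor of its graph has at most $\eta h$ edges, where $\eta\ge1$, then every run takes $O(\eta n\log n)$ timesteps. For planar graphs this is $O(n\log n)$.*

*(b) If each failure penalizes both directions of the wall, then every run takes $O(k\log n+n\log^2n)$ timesteps.*

Part (b) is essentially the D\* bound of [8], and part (a) adapts the planar bound of that paper to one-sided penalties. Appendix E proves both. Theorem 3 therefore needs both a third dimension and one-sided penalties.

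## V. Related Work

CMAX [1] builds on the penalized models of Jiang [3] and on RTAA\* [4]. Its successor CMAX++ [2] has an $n^3$ guarantee per repetition under an optimistic model. We know of no earlier matching bounds for CMAX in reversible environments.

The closest work is the analysis of D\* on undirected graphs. Koenig, Tovey and Smirnov [6] proved a lower bound of $\Omega(n\log n/\log\log n)$. Their construction lures the robot back and forth with blocked shortcuts, and we use that idea too. Tovey, Greenberg and Koenig [7] proved an $O(n^{3/2})$ upper bound. Theorem 1 follows their approach of charging a jump to the goal distances of nearby states, and adds the dependence on $k$ and $\rho$. Mudgal, Tovey, Greenberg and Koenig [8] then obtained $O(n\log^2n)$ in general and $O(n\log n)$ on planar graphs. Thus the exponent $3/2$, which proved loose for D\*, is exact for CMAX.

Other lower bounds rely on directed dynamics [9, 12] or limited lookahead [11], or concern exploration without a known goal location [10]. The embedding in Appendix D uses standard ideas for folding grids [13] and routing wires in three dimensions [14]. We prove the versions that we need.

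## VI. Discussion and Conclusion

For unit-cost reversible instances, the guarantee $n(k+1)$ improves to $O(n\sqrt k+\rho k)$ and no further. In the range of Theorem 2, the original bound has the right order only when $k=O(1)$ or $\rho=\Omega(n)$.

The delay in Theorem 3 does not come from refusing to update the dynamics. In a maze, setting $\hat f(s,a)=s$ after a failure gives the same runs as penalizing $(s,a)$. So the theorem also applies to exact replanning with a tabular learned model. Nor is the task hard, since depth-first search solves any maze in $2n+k$ steps. The delay comes from replanning greedily while treating an action and its inverse as unrelated.

The constant $\gamma$ is very small, and we make no claim about typical environments. Our walls lie between cells, and we have not treated obstacles that occupy whole cells. Limited lookahead and the hypersphere variant of [1] are also outside this analysis.

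## Appendix

### A. Proof of Theorem 1

A correct step lowers $d_t(s_t)$ by exactly its cost, so no state repeats between failures. There are at most $k$ failures. Hence the run ends, say after $T$ steps.

A failure costs at most 1, and reversibility gives $d_{t+1}(s_{t+1})\le d_t(s_t)+J_t+\rho$. Telescoping,
$$\text{total cost}\le n+(\rho+1)k+\sum_{\text{failures }t}J_t. \tag{1}$$
Jumps smaller than $16\rho$ contribute at most $16\rho k$.

For each $i<T$, choose a closed walk of at most $2\rho$ correct transitions through $s_i$ and $s_{i+1}$. Let $Z_i$ be its set of states, and let $R=\{s_1\}\cup\bigcup_{i<T}Z_i$.

Fix a failure with $J_t\ge16\rho$ and start with $U=\{s_t\}$. While $|U|<J_t/8$ and $U\ne R$, add to $U$ a set $Z_i$ that meets $U$ but is not contained in it. Such a set exists because consecutive $Z_i$ intersect. At the end, $|U|\le J_t/8+2\rho\le J_t/4$, and $U$ is strongly connected by correct transitions.

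Correct transitions are never penalized. So at both times $t$ and $t+1$, the value of $d$ at any $x\in U$ is within $J_t/4$ of its value at $s_t$. Therefore
$$d_{t+1}(x)-d_t(x)\ge J_t/2\qquad\text{for all }x\in U.$$

If $U=R$, then $d(s_1)$ rises by at least $J_t/2$. Such jumps sum to at most $2n$.

Otherwise $|U|\ge J_t/8$, so $\sum_s d(s)$ rises by at least $J_t^2/16$. This sum is nondecreasing and at most $n^2$. These jumps thus satisfy $\sum J_t^2\le16n^2$, and by Cauchy–Schwarz they sum to at most $4n\sqrt k$.

Substituting the three contributions into (1) proves the theorem. ∎

### B. Proof of Theorem 2

We give one instance for each term and take the worse of the two. Both start from an open corridor $0,1,\dots,n-1$ with goal $0$.

**The term $\rho k$.** Let $\rho'=\min(\rho,n-3)\ge\rho/4$. Start at state 2, and give it $k$ extra actions that are predicted to reach the goal but actually lead to $2+\rho'$. The instance is $\rho$-reversible. The robot tries every extra action and walks back after each one, taking at least $k(\rho'+1)$ steps. (For large $\rho k$ this exceeds $n^2$, so the other bound in [1], $|\mathbb S|^2$, cannot hold independently of the number of actions.)

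**The term $n\sqrt k$.** Let $m=\min(\lfloor\sqrt{k/3}\rfloor,\lfloor n/9\rfloor)$. If $m\le1$, then $k$ is bounded and the plain corridor, started at $n-1$, suffices. Otherwise let $w=\lfloor(n-1)/(4m)\rfloor\ge2$, and define
$$b_0=0,\qquad b_j=2w(j+1),\qquad a_i=b_m+iw\qquad(1\le i,j\le m).$$
These are states, since $a_m=(3m+2)w\le n-1$. Add a wall $a_ib_j$ for all $1\le i\le m$ and $0\le j\le m$. There are $2m^2+m\le k$ incorrect pairs. Start at $b_1$.

*First phase.* Suppose the robot is at $b_j$, has tried all walls at $b_1,\dots,b_{j-1}$, and has visited no $a_i$. An available arc $b_j\to a_i$ gives a path of cost 2, while a path starting along the corridor costs at least 3. So the robot tries all $m$ walls at $b_j$.

Walking down to the goal then costs $b_j\ge4w$. Going on through $b_{j+1}$ costs $2w+2<4w$, and if $j=m$, going through $a_1$ costs $w+1$. By induction, the robot reaches $a_1$ with every arc $b_j\to a_i$ penalized.

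*Second phase.* Call $a_i\to b_j$ an arc of *level $j$*. Suppose that $j\le m-1$ is the lowest level with an available arc, and that the robot is at $a_i$. We compare its options.

- A path to the goal that uses no wall costs at least $a_i\ge b_j+3w$.
- A path whose last wall has a higher level costs at least $b_j+2w+1$.
- A path whose last wall is $a_{i'}\to b_j$ costs at best $b_j+1$ plus the available distance from $a_i$ to $a_{i'}$. For $i'\ne i$ that distance is at least $w$, with equality only along the corridor to $a_{i\pm1}$.

So the robot tries its own level-$j$ arc if that arc is available. Otherwise, if a neighboring site has an available level-$j$ arc, it walks there.

By induction it tries level 0 in the order $a_1,\dots,a_m$, then level 1 in the reverse order, and so on through level $m-1$. This takes at least $m(m-1)w=\Omega(nm)=\Omega(n\sqrt k)$ steps. ∎

### C. Proof of Lemma 4

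Put $\theta=20D$, $W=\theta m$, $\Lambda_1=\theta^2m^2$ and $\Lambda_2=\theta^3m^2$.

**Construction.** The open edges of $\Gamma$ form a tree with three branches at the start $u$.

1. The *ruler* is a path of length $mW$ from $u=u_0$. Its vertex at distance $jW$ is $u_j$. For $1\le j\le m$, attach a path $u_j,b_{1j},\dots,b_{mj}$.
2. The *comb road* is a path of length $\Lambda_1$ from $u$ to a vertex $h_0$. The *comb* consists of a path $h_0,\dots,h_m$ and, for each $i\ge1$, a path of length $2m$ attached at $h_i$. For $0\le j\le m$, the vertex of this last path at distance $m+j$ from $h_i$ is $a_{ij}$.
3. The *goal road* is a path of length $\Lambda_2$ from $u$ to the goal $g$. Attach a path $g,b_{10},\dots,b_{m0}$.

The walls are $a_{ij}b_{ij}$ for $1\le i\le m$ and $0\le j\le m$. Since $\mu\ge\theta^2m$, the number of vertices is at most $2\theta^3m^2\le\mu^2/(10D)$.

**Layout.** Place $h_i$ at $(0,i)$ and its attached path along row $i$. Place $b_{ij}$ at $(m+j,i)$, which is also the position of $a_{ij}$. Place $u_j$ at $(m+j,0)$ and $g$ at $(m,0)$.

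From $u_{j-1}$ to $u_j$, the ruler runs up one column and down the next, pausing once for parity. Each road runs out and back along a Hamiltonian path of the square, then straight to its endpoint, pausing at most once. There is room for this because $W<\mu$ and $\Lambda_2<\mu^2$. The ruler and each road use any point at most four times, so no point receives more than 14 vertices.

**Distances.** Fix a $D$-inflation and a run. Let $\alpha_{ij}\in[a_{ij}]$ and $\beta_{ij}\in[b_{ij}]$ be the ends of a wall. Call $\alpha_{ij}\to\beta_{ij}$ *forward* and its reverse *backward*. Both have *level* $j$.

If two bags are at tree distance $\ell$, the open distance between their states is at least $\ell$ and less than $D(\ell+1)$. Put $r=6Dm=0.3W$. Open distances are then:

- at most $r$ within the comb;
- at most $r$ from $\beta_{i0}$ to the goal, and from $\beta_{ij}$ to any state of $[u_j]$ for $j\ge1$;
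- at most $2DmW=\Lambda_1/10$ between $\beta_{ij}$ and any state of $[u]$ for $j\ge1$.

Optimal paths are simple. So an optimal path that begins by entering a road must follow that road to its other end.

**Step 1: all backward arcs of levels $1,\dots,m$ are penalized before the robot first leaves branch 1.** It leaves from $[u]$ by entering a road, so its cost-to-go at that moment is at least $\Lambda_1$. No forward arc has been tried yet. If $\beta_{ij}\to\alpha_{ij}$ were available with $j\ge1$, the route through $\beta_{ij},\alpha_{ij},\alpha_{i0},\beta_{i0}$ would cost at most $\Lambda_1/10+2r+2<\Lambda_1$, a contradiction.

**Step 2: the robot visits the comb.** At some time it enters the goal road from $[u]$, with cost-to-go at least $\Lambda_2$. If it had not yet visited the comb, then $\alpha_{10}\to\beta_{10}$ would be available. The route along the comb road and through this arc would cost at most $D(\Lambda_1+1)+2r+1<\Lambda_2$, a contradiction.

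**Step 3: the robot tries every forward arc of levels $1,\dots,m$.** It must eventually leave the comb by entering the comb road. Its optimal path at that moment reaches a state $x\in[u]$ after at least $\Lambda_1$ steps. An available forward arc of level $j\ge1$ would lead to $x$ in at most $r+1+\Lambda_1/10<\Lambda_1$ steps. So no such arc remains.

**Step 4: it tries these levels in increasing order.** Suppose it tries a forward arc of level $j$ while one of level $j'$ is available, with $1\le j'<j$. By Step 1, no wall arc out of branch 1 is available. The optimal path must therefore descend the ruler, and it reaches a state $x\in[u_{j'}]$ after more than $W$ steps. The arc of level $j'$ leads to $x$ in at most $2r+1<W$ steps, a contradiction.

Thus the robot visits all of $\alpha_{1j},\dots,\alpha_{mj}$ for each $j=1,\dots,m$ in turn. These $m$ states are pairwise at open distance at least $2m$. The run therefore takes at least $m\cdot(m-1)\cdot2m$ steps. ∎

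### D. Proof of Lemma 5

Put $Q=36\cdot5^q$ and $D=(6Q+1)^q$. Let $\nu$ be the largest integer with $4Q(\nu^2+1)\le L$, and set $\ell=\nu^2$ and $\mu=\nu^q$. Let $u$ be the start of $\Gamma$.

**Step 1: add a tunnel.** Take a Hamiltonian path of the $\mu\times\mu$ square that ends at $(0,0)$. Attach to $u$ a new open path, the *tunnel*. Its layout takes a shortest route to the beginning of the Hamiltonian path and then follows it. The tunnel has length at least $\mu^2-1$, and its last vertex $v_0$ lies at $(0,0)$. Call the enlarged maze $\Gamma^+$. Each point now receives at most 18 vertices.

**Step 2: fold the square.** Let $p=\lfloor q/2\rfloor$ and $P=\ell^p$. Let $\sigma(0),\dots,\sigma(P-1)$ be a Hamiltonian path of $\{0,\dots,\ell-1\}^p$ starting at the origin.

If $q$ is even, then $\mu=P$, and we put $\psi(x,y)=(\sigma(x),\sigma(y))$.

If $q$ is odd, then $\mu=\nu P$. Let $\tau$ be the sequence of period $2P$ that begins $0,1,\dots,P-1,P-1,\dots,1,0$, and put
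$$\psi(x,y)=\bigl(\sigma(\tau(x)),\ \sigma(\tau(y)),\ \lfloor x/P\rfloor+\lfloor\nu y/P\rfloor\bigr).$$
This map is at most two-to-one. Since $0\le\lfloor x/P\rfloor<\nu$, the last coordinate confines $y$ to an interval of length $P$, on which $\tau$ takes each value at most twice. Once $y$ is known, so is $\lfloor x/P\rfloor$, and $\tau(x)$ then determines $x$.

In both cases, composing the layout with $\psi$ gives a map $\phi$ from the vertices of $\Gamma^+$ to $\{0,\dots,2\ell-1\}^q$. It is at most 36-to-one, satisfies $\phi(v_0)=0$, and sends adjacent vertices to points at $\ell_\infty$-distance at most 1.

**Step 3: separate the vertices.** Greedily choose colors $\chi(v)\in\{1,\dots,Q\}$ so that distinct vertices with $\|\phi(v)-\phi(v')\|_\infty\le2$ have different colors. For $z\in\{-1,\dots,2\ell\}^q$, define *block* $z$ to be $Q(z+\mathbf 1)+\{1,\dots,Q\}^q$.

The *frame* $F_v$ consists of those points of the $3^q$ blocks around $\phi(v)$ that have at least $q-1$ coordinates congruent to $\chi(v)$ modulo $Q$. It is a connected lattice of axis-parallel lines. Frames are disjoint, because frames that share a block have different colors and $2(q-1)>q$.

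Orient each edge $vv'$ of $\Gamma^+$ arbitrarily. Its *slice* consists of the points of block $\phi(v)$ whose first coordinate is congruent to $\chi(v')$ and whose last is congruent to $\chi(v)$. The block and the two colors determine the edge, so distinct edges have disjoint slices.

A point of this slice lies in a frame exactly when its middle coordinates are all congruent to $\chi(v)$ or all congruent to $\chi(v')$. Since $q\ge3$, this gives exactly two points, one in $F_v$ and one in $F_{v'}$. Join them by a path within the slice, and assign its interior points to $v$.

Let $G_0$ be the graph formed by the frames and these paths. Its vertices are partitioned into connected bags, each inside a box of side $3Q$. It has exactly one edge between bags for each edge of $\Gamma^+$. The frame $F_{v_0}$ contains a point $y^*$ with last coordinate 1.

**Step 4: build the maze.** Replace each vertex $x$ of $G_0$ by $2x$. Replace each edge $xx'$ by the midpoint $x+x'$, assigned to the bag of one endpoint. Midpoints have exactly one odd coordinate, so the resulting points induce precisely a subdivision of $G_0$ in the grid. They lie in $\{2,\dots,L\}^q$. Make an edge between bags a wall when the corresponding edge of $\Gamma^+$ is one. This gives a $D$-inflation $H^+$ of $\Gamma^+$. Let $H$ be the part corresponding to $\Gamma$, and put the goal in its goal bag.

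Write $\mathbf e_i$ for the unit vectors. The *inside* $I$ consists of:

- the states of $H^+$;
- the *floor* $\{x: x_1\ge1,\ x_i=0\text{ for some }i\ge2\}$;
- the *link* $2y^*-\mathbf e_q$.

The floor is connected and contains $\mathbf e_1$. Within $I$, it is joined to $H^+$ only through the link, which leads to the bag of $v_0$.

The *outside* $O$ is the rest of the grid. Every edge between $I$ and $O$ is a wall, except the *door* between $\mathbf 0$ and $\mathbf e_1$. There are no further walls. The robot starts at $\mathbf e_2$.

**Step 5: paths outside.** The face $x_1=0$ lies in $O$. Every other $x\in O$ has all coordinates at least 1. We claim that such an $x$ can be reached from $\mathbf 1$ by a coordinatewise increasing path in $O$.

We build the path backward. Any point with positive coordinates, at least two of them odd, lies in $O$. First decrease each even coordinate of $x$ by one, in turn. Every new point has at least two odd coordinates, except the first one when $x$ is all even. That point also lies in $O$, because both all-even neighbors of a midpoint or of the link lie in $I$. From the resulting all-odd point, decrease one coordinate at a time down to 1. At least $q-1\ge2$ coordinates are odd throughout. This proves the claim.

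Now fix $i\ge2$. Passing through $(0,1,\dots,1)$ when $x_1\ge1$, and staying in the face otherwise, we see that every $x\in O$ is reached from $\mathbf e_i$ by an open path of length $\|x-\mathbf e_i\|_1$. Likewise, it is reached from $\mathbf 0$ by one of length at most $qL$. In particular, the open edges connect the grid, so we have a maze.

**Step 6: entering the door.** Let $t$ be the first timestep at which the robot takes the door. All edges at $\mathbf 0$ are open, so the preceding step was a correct move from some $\mathbf e_i$ with $i\ge2$ to $\mathbf 0$. No penalty changed in that step. Hence some optimal path begins $\mathbf e_i,\mathbf 0,\mathbf e_1$.

Suppose that this path later visits a point $x\in O$. If $x_1=0$, the path has both increased and decreased coordinate 1. If $x_1\ge1$, then $x_i\ge1$, so it has both decreased and increased coordinate $i$. Either way, it takes more than $\|x-\mathbf e_i\|_1$ steps to reach $x$. By Step 5, this contradicts optimality.

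So the path stays in $I$ and traverses the whole tunnel, giving $d_t(\mathbf 0)\ge\mu^2-1$. By Step 5 and monotonicity of $d$, for large $L$,
$$d_{t'}(x)\ge\mu^2-1-qL>\mu^2/4\qquad\text{for all }x\in O\text{ and }t'\ge t. \tag{2}$$

**Step 7: the simulation.** Every state of $H$ always has cost-to-go less than $|H|\le\mu^2/4$. By (2), from time $t$ on, no optimal path from $H$ visits $O$. Nor does one enter the tunnel, since it would have to return along the same edge. The optimal paths from states of $H$ are therefore exactly those of the maze $H$ alone.

The robot must enter $H$, and it can do so only from the tunnel, at a state of $[u]$. At that moment no arc of $H$ has been penalized. The rest of the execution is a complete run on $H$. ∎

### E. Proof of Proposition 6

Inequality (1) holds with $\rho=1$ under either penalty rule. Let $N(x)$ be the number of failures with jump greater than $x$. Jumps are integers smaller than $n$, so for every integer $b\ge1$,
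$$\sum_tJ_t=\sum_{x\ge0}N(x)\le bk+b\sum_{r=1}^nN(br). \tag{3}$$
If an arc $v\to v'$ fails at time $t$, then $d_{t+1}(v')=d_t(v')=d_t(v)-1$, because an optimal path from $v'$ avoids $v$.

Fix $1\le r\le n$ and a rooted spanning tree of open edges. While its height is at least $r$, remove the subtree rooted $r$ levels above a deepest leaf. Together with the remainder, this partitions the states into $h\le2n/r$ connected pieces, each of open diameter at most $2r$.

**(a)** A failure within one piece has jump at most $2r$. Suppose two failures go from the same piece to the same other piece. After the earlier one, the later arc is still available and gives a detour of length at most $4r+1$. So the earlier jump is at most $4r$.

Each ordered pair of adjacent pieces therefore contributes at most one to $N(4r)$. Contracting the pieces gives a minor, so $N(4r)\le2\eta h\le4\eta n/r$. There are at most $2\eta n$ incorrect pairs, and (1) and (3) with $b=4$ give the result.

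**(b)** Let $\lambda=2\lceil\log_2n\rceil+2$. Form a multigraph on the pieces, with an edge for each failure whose jump exceeds $3r\lambda$. Suppose it has a cycle of length at most $\lambda$, and consider the earliest failure on that cycle. The other walls of the cycle have not been penalized in either direction. Going around the cycle bounds the jump by $(2r+1)\lambda\le3r\lambda$, a contradiction.

A multigraph with $h\le n$ vertices and at least $2h$ edges has a subgraph of minimum degree at least 3, and hence a cycle of length at most $\lambda$. So $N(3r\lambda)<2h\le4n/r$. Now (1) and (3) with $b=3\lambda$ give the result. ∎
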